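\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cco}{\overline{\operatorname{conv}}}

\begin{document}

\title{On the smoothness needed for the Armijo projected gradient method to converge on every closed convex set in real Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $f$ be a real-valued, continuous, convex and Gateaux differentiable function on a real Hilbert space. We ask when the projected gradient method with an Armijo line search, along the feasible direction or along the boundary, converges weakly to a solution from every feasible starting point and on every closed convex set where $f$ attains its minimum. We prove that this happens if and only if $f$ is Fr\'echet differentiable wherever its gradient is nonzero. The main part is necessity: for every such $f$, each point at which the condition fails is the nonoptimal strong limit of the method on a suitable feasible set, which can be taken arbitrarily small. The same condition is necessary and sufficient for the strongly convergent variant of Bello Cruz and de Oliveira. For that variant, one feasible set and one starting point defeat all descent rules for choosing the two stepsizes.
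\end{abstract}

{\small
\noindent{\bf Keywords:} Armijo line search; Convex minimization; Fr\'echet and Gateaux differentiability; Projected gradient method.

\noindent{\bf Mathematics Subject Classification (2020):} 90C25, 49J50, 65K05.
}

\section{Introduction}

We study how much smoothness projected gradient methods need in order to solve
\begin{equation}\label{P}
\min\, f(x)\ \mbox{ s.t. }\ x\in C\subset\HH .
\end{equation}
Throughout the paper, $\HH$ is a real Hilbert space, $f:\HH\to\RR$ is continuous, convex and Gateaux differentiable, and $C$ is closed and convex. The solution set $S_*$ is assumed to be nonempty, which is automatic when $C$ is nonempty and bounded.

For $x\in C$, $\alpha\in(0,1]$ and $\beta>0$, consider the trial point
\[
y(x;\alpha,\beta):=x+\alpha\big(P_C(x-\beta\nabla f(x))-x\big),
\]
where $P_C$ is the projection onto $C$. Fix $\theta,\delta\in(0,1)$ and $0<\check\beta\le\hat\beta<\infty$. The pair $(\alpha,\beta)$ \emph{passes the Armijo test at $x$} if
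\begin{equation}\label{test}
f(y(x;\alpha,\beta))\le f(x)-\delta\la\nabla f(x),x-y(x;\alpha,\beta)\ra .
\end{equation}
\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Projected Gradient Method}

\medskip
{\bf Initialization Step:} Choose $x^0\in C$.

{\bf Stop Criterion:} Stop if $x^k=P_C(x^k-\nabla f(x^k))$, that is, if $x^k\in S_*$.

{\bf Iterative Step:} Select $(\alpha_k,\beta_k)$, put $x^{k+1}=y(x^k;\alpha_k,\beta_k)$, and repeat.
\end{minipage}}\end{center}
We deal with the two classical line searches, keeping the labels that they have in \cite{BO}.
\begin{itemize}
\item[{\bf(b)}] \emph{Along the boundary of $C$}: $\alpha_k=1$, and $\beta_k$ is the first of $\hat\beta,\hat\beta\theta,\hat\beta\theta^2,\dots$ that passes the test at $x^k$.
\item[{\bf(c)}] \emph{Along the feasible direction}: $\beta_k\in[\check\beta,\hat\beta]$ is prescribed, and $\alpha_k$ is the first of $1,\theta,\theta^2,\dots$ that passes the test at $x^k$.
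\end{itemize}

In finite dimensions both strategies converge to a solution with no further assumption; see Iusem \cite{Iusem}. In Hilbert spaces, Bello Cruz and de Oliveira \cite{BO} proved weak convergence of Strategy (c) when $\nabla f$ is uniformly continuous on bounded sets. In the same setting they gave a variant, called Algorithm A2, that converges strongly to the solution nearest to $x^0$. Bello Cruz and Nghia \cite{BN} obtained weak convergence of forward-backward methods under a similar hypothesis. Salzo \cite{Salzo}, in a more general variable metric framework, requires uniform continuity on the weakly compact subsets of the feasible set. All of these are sufficient conditions.

In the negative direction, it is classical that steepest descent with a line search may converge to a nonoptimal point of a nondifferentiable convex function. See Wolfe \cite{Wolfe} for exact searches, and Asl and Overton \cite{AO} for inexact ones. Bolte and Pauwels \cite{BP} built smooth convex functions on which the iterates of several methods, including steepest descent with exact search, do not converge. In these works the objective is designed to defeat the method. Closer in spirit to our question, Bauschke, Wang, Wang and Xu \cite{BWWX} related Fr\'echet differentiability of a given convex function to continuity of its subgradient projector. However, discontinuity of an iteration map does not by itself produce a run that fails.

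Here the objective is given, and we determine exactly when the methods can fail on it. The answer is expressed by the set
\[
Z(f):=\{x\in\HH\mid \nabla f(x)\neq0\ \mbox{ and $f$ is not Fr\'echet differentiable at $x$}\}.
\]
For each of Strategies (b) and (c), and for all values of the parameters, $Z(f)$ is precisely the set of points that occur as a nonoptimal limit for some $C$ and $x^0$. Either strategy converges weakly to a solution for all $C$ and $x^0$ if and only if $Z(f)=\emptyset$ (Theorem \ref{main1}). The same condition characterizes convergence of Algorithm A2 to the nearest solution (Theorem \ref{main2}). Thus uniform continuity can be relaxed to continuity in the theorems of \cite{BO}. No assumption on $f$ alone that allows a single point in $Z(f)$ can replace it.

Sufficiency is the easier half, and comes from refining the arguments of \cite{BO,BN,Iusem}. Our main contribution is the converse, proved by three constructions (Theorems \ref{failc}, \ref{failb} and \ref{failA2}). They start from the following observation. Near $\bar x\in Z(f)$ the gradient comes close to the values $\nabla f(\bar x)+Ae_n$, where $A>0$ and $(e_n)$ is orthonormal. We give $C$ one vertex or edge that looks attractive for each of these gradients, and we arrange that the iterates never see a gradient close to $\nabla f(\bar x)$.

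Section 2 collects known facts and describes $f$ near a point of $Z(f)$. Section 3 treats Strategies (b) and (c), and Section 4 treats Algorithm A2. Section 5 discusses the scope of the results.

We write $f_*$ for the optimal value of \eqref{P}, $B(x,R)$ for a closed ball and $\cco$ for the closed convex hull. Segments are denoted by $[x,y]$ and $(x,y]$. A run that stops is regarded as converging to its last iterate.

\section{Preliminaries}

A point $x\in C$ belongs to $S_*$ if and only if $\la\nabla f(x),y-x\ra\ge0$ for all $y\in C$. A point $w\in C$ equals $P_C(z)$ if and only if
\begin{equation}\label{proj}
\la z-w,y-w\ra\le0\quad\mbox{for all }y\in C.
\end{equation}
When $C$ is a closed convex hull, it is enough to check \eqref{proj} on the generators. If $x\in C$ and $w=P_C(x-\beta\nabla f(x))$, then \eqref{proj} gives
\begin{equation}\label{desc}
\|x-w\|^2\le\beta\la\nabla f(x),x-w\ra .
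\end{equation}
The following facts are standard; see \cite{BC,Phelps}.

\begin{proposition}\label{known}
{\bf(i)} The function $f$ is locally Lipschitz, and $\nabla f$ is locally bounded and norm-to-weak continuous.

\noindent{\bf(ii)} $f$ is Fr\'echet differentiable at $x$ if and only if $\nabla f$ is norm-to-norm continuous at $x$.

\noindent{\bf(iii)} Let $\emptyset\ne S\subset\HH$, and suppose that $\|x^{k+1}-x\|^2\le\|x^k-x\|^2+\epsilon_k$ for all $x\in S$ and all $k$, where $\epsilon_k\geq0$ is summable. If all weak cluster points of $(x^k)_{k\in\NN}$ lie in $S$, then this sequence converges weakly to a point of $S$.
\end{proposition}

The first lemma is the usual stationarity argument for Armijo searches; compare \cite[Theorem 3.1]{BO}.

\begin{lemma}\label{stat}
Let $x_n\in C$ converge strongly to a point $\bar x$ at which $f$ is Fr\'echet differentiable. Let $\alpha_n\in(0,1]$, $\beta_n\in(0,\hat\beta]$ and $w_n=P_C(x_n-\beta_n\nabla f(x_n))$. Then $\bar x\in S_*$ in each of the following cases:

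\noindent{\bf(i)} $\|x_n-w_n\|/\beta_n\to0$;

\noindent{\bf(ii)} $\alpha_n\beta_n\to0$, and $(\alpha_n,\beta_n)$ fails the Armijo test at $x_n$ for every $n$.
\end{lemma}
\begin{proof}
(i) We have $w_n\to\bar x$. For $y\in C$, \eqref{proj} gives $\la\nabla f(x_n),y-w_n\ra\ge\la x_n-w_n,y-w_n\ra/\beta_n$. In the limit, $\la\nabla f(\bar x),y-\bar x\ra\ge0$.

(ii) Put $y_n=y(x_n;\alpha_n,\beta_n)$, so that $0<\|y_n-x_n\|\le\alpha_n\beta_n\|\nabla f(x_n)\|\to0$. By convexity and the failure of the test,
\[
\la\nabla f(y_n),y_n-x_n\ra\ge f(y_n)-f(x_n)>\delta\la\nabla f(x_n),y_n-x_n\ra .
\]
Subtract $\la\nabla f(x_n),y_n-x_n\ra$, use \eqref{desc}, and divide by $\|y_n-x_n\|=\alpha_n\|x_n-w_n\|$. This yields $(1-\delta)\|x_n-w_n\|/\beta_n\le\|\nabla f(y_n)-\nabla f(x_n)\|\to0$, so (i) applies.
\end{proof}

We now examine $f$ near a point $\bar x\in Z(f)$. The methods commute with translations and ignore additive constants. Whenever such a point is fixed, we therefore assume that $\bar x=0$ and $f(0)=0$, and we set
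\begin{equation}\label{norm}
g:=\nabla f(0)\ne0,\qquad h:=f-\la g,\cdot\ra,\qquad A:=\limsup_{x\to0}\frac{h(x)}{\|x\|}.
\end{equation}
Then $0<A<\infty$, because $h$ is nonnegative, locally Lipschitz and not Fr\'echet differentiable at $0$. Moreover,
\begin{equation}\label{hbasic}
0\le h(x)\le\la\nabla h(x),x\ra\ \mbox{ for all }x,\qquad \nabla h(x)\rightharpoonup0\ \mbox{ as }x\to0 .
\end{equation}

\begin{lemma}\label{local}
In the setting \eqref{norm} the following hold.

\noindent{\bf(i)} $\limsup_{x\to0}\|\nabla h(x)\|\le A$.

\noindent{\bf(ii)} If $x_n\to0$, $\|e_n\|=1$ and $\liminf_n\la\nabla h(x_n),e_n\ra\ge A$, then $\|\nabla h(x_n)-Ae_n\|\to0$.

\noindent{\bf(iii)} For every finite-dimensional subspace $E$ and every $\epsilon>0$ there is a unit vector $e\perp E$ such that $h(y)\ge A\la e,y\ra-\epsilon$ for all $y\in B(0,1)$.
\end{lemma}
\begin{proof}
Fix $\epsilon,M>0$. For all sufficiently small $x\neq0$ and all unit vectors $d$,
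\[
M\|x\|\la\nabla h(x),d\ra\le h(x+M\|x\|d)-h(x)\le(A+\epsilon)(M+1)\|x\|.
\]
Letting $M\to\infty$ and $\epsilon\to0$ gives (i). Item (ii) follows from (i) by expanding the square.

For (iii), take $x_n\to0$ with $h(x_n)/\|x_n\|\to A$, and put $p_n=\nabla h(x_n)$. By (i) and \eqref{hbasic}, $\|p_n\|\to A$ and $P_Ep_n\to0$. Hence the unit vectors $e_n$ in the direction of $p_n-P_Ep_n$ satisfy $\|p_n-Ae_n\|\to0$. For $y\in B(0,1)$,
\[
h(y)\ge\la p_n,y-x_n\ra\ge A\la e_n,y\ra-\|p_n-Ae_n\|-\|p_n\|\|x_n\|.
\]
So we can take $e=e_n$ with $n$ large.
\end{proof}

The next lemma produces these large gradients along a single ray.

\begin{lemma}\label{ray}
In the setting \eqref{norm}, let $E$ be a finite-dimensional subspace and $\bar u\in E$. Let $(c_n)_{n\ge1}\subset(0,1]$ satisfy $c_{n+1}\le c_n/2$, and let $\Lambda\subset(0,\infty)$ satisfy $\inf\Lambda=0$. Then there are an orthonormal sequence $(e_n)_{n\ge1}\subset E^\perp$ and numbers $r_n\in\Lambda$, with $r_{n+1}\le r_n/(n+1)$, such that the following hold for $u:=\bar u+\sum_{n\geq1}c_ne_n$ and all $n$:

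\noindent{\bf(i)} $h(y)\ge A\la e_n,y\ra-Ar_n$ for all $y\in B(0,1)$;

\noindent{\bf(ii)} if $t\in[r_n/2,2r_n]$, then $\la\nabla h(tu),e_n\ra\ge A(1-5c_{n+1}/c_n)$;

\noindent{\bf(iii)} if $t\in[r_{n+1},r_n]$, then $h(tu)>0$ and $\la\nabla h(tu),e_j\ra\ge Ac_{n+1}/(4c_n)$ for some $j$.
\end{lemma}
\begin{proof}
Put $M=\|\bar u\|+2$, which will bound $\|u\|$. Suppose that $r_j$ and $e_j$ have been chosen for $j<n$, and let $u_n=\bar u+\sum_{j<n}c_je_j$. By \eqref{hbasic} and Lemma \ref{local}(i), we can choose $r_n\in\Lambda$ with $2Mr_n\le1$, with $r_n\le r_{n-1}/n$ if $n\geq2$, and such that
\[
\|\nabla h(x)\|\le2A\quad\mbox{and}\quad\la\nabla h(x),u_n\ra\le Ac_{n+1}/4\qquad\mbox{whenever }\|x\|\le2Mr_n .
\]
Then Lemma \ref{local}(iii) provides a unit vector $e_n$, orthogonal to $E$ and to $e_1,\dots,e_{n-1}$, with
\[
h(y)\ge A\la e_n,y\ra-Ac_{n+1}r_n/8\quad\mbox{for all }y\in B(0,1).
\]
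This completes the construction and gives (i).

Let $i\ge n$, $r_i/2\le t\le2r_n$ and $p=\nabla h(tu)$. By our choices and \eqref{hbasic},
\[
0<Ac_i-\frac{Ac_{i+1}}4\le\frac{h(tu)}t\le\la p,u\ra\le\frac{Ac_{n+1}}4+\sum_{j\ge n}c_j\la p,e_j\ra .
\]
Thus $\sum_{j\ge n}c_j\la p,e_j\ra\ge A(c_i-c_{n+1}/2)$. For $i=n$ we get (ii), since the terms with $j>n$ add up to at most $4Ac_{n+1}$. For $i=n+1$ we get (iii), since $\sum_{j\ge n}c_j\le2c_n$.
\end{proof}

We close the section with one function on each side of our condition. Convex functions with points of Gateaux but not Fr\'echet differentiability are well known; see \cite{BF}.

\begin{example}\label{ex}
Let $\HH=\ell^2$, with canonical basis $(\mathbf e_n)_{n\ge1}$.

(i) The classical function $f(x)=\sum_nx_n^{2n}$ is convex and Fr\'echet differentiable, so $Z(f)=\emptyset$. Since $\nabla f(\mathbf e_n)=2n\mathbf e_n$, its gradient is neither bounded nor uniformly continuous on $B(0,1)$.

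(ii) Let $f(x)=\frac12\|x\|^2+\max_{\|p\|\le1}\{\la p,x\ra-\sum_np_n^2/(2n)\}$. The maximizer $p(x)$ is unique by strict concavity. Hence $f$ is continuous, strongly convex and Gateaux differentiable, and $\nabla f(x)=x+p(x)$ is bounded on bounded sets. At $\bar x=\mathbf e_1/2$ we have $p(\bar x)=\bar x$ and $\nabla f(\bar x)=\mathbf e_1$. For $n\ge2$, the choice $p=(\mathbf e_1+\mathbf e_n)/2$ gives $f(\bar x+\mathbf e_n/n)-f(\bar x)\ge3/(8n)$. Thus $\bar x\in Z(f)$.
\end{example}

\section{The Exact Condition for Weak Convergence}

We first show that a run can fail only by converging to a point of $Z(f)$. The starting inequality is that of \cite[Lemma 3.1]{BO}, with the term $f(x^k)-f_*$ retained.

\begin{theorem}\label{dich}
Let $(x^k)_{k\in\NN}$ be an infinite sequence generated with Strategy (b) or (c). Then either it converges weakly to a point of $S_*$ and $f(x^k)\to f_*$, or it converges strongly to a point of $Z(f)\setminus S_*$.
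\end{theorem}
\begin{proof}
Put $w^k=P_C(x^k-\beta_k\nabla f(x^k))$ and $\Delta_k=f(x^k)-f(x^{k+1})$. By \eqref{test} and \eqref{desc}, $\Delta_k\ge\delta\alpha_k\la\nabla f(x^k),x^k-w^k\ra\ge0$, and so $\sum_k\Delta_k<\infty$. For $x_*\in S_*$, \eqref{proj} and convexity give
\[
\la w^k-x^k,x^k-x_*\ra\le-\|w^k-x^k\|^2+\beta_k\la\nabla f(x^k),x^k-w^k\ra-\beta_k(f(x^k)-f_*).
\]
Since $x^{k+1}-x^k=\alpha_k(w^k-x^k)$ and $\alpha_k\le1$, it follows that
\begin{equation}\label{fejer}
\|x^{k+1}-x_*\|^2\le\|x^k-x_*\|^2+\frac{2\hat\beta}\delta\Delta_k-2\alpha_k\beta_k(f(x^k)-f_*).
\end{equation}

\noindent{\bf Case 1.} Suppose that $f(x^k)\to f_*$. By weak lower semicontinuity all weak cluster points lie in $S_*$, and Proposition \ref{known}(iii) applies.

\noindent{\bf Case 2.} Suppose that $\lim_kf(x^k)>f_*$. Then $\sum_k\alpha_k\beta_k<\infty$ by \eqref{fejer}. From \eqref{desc} we get $\|x^{k+1}-x^k\|^2\le\alpha_k\beta_k\Delta_k/\delta$, so $\sum_k\|x^{k+1}-x^k\|<\infty$ by the Cauchy--Schwarz inequality. Hence $x^k$ converges strongly to some $\bar x\in C\setminus S_*$, and in particular $\nabla f(\bar x)\ne0$. As $\alpha_k\beta_k\to0$, for large $k$ the search has rejected a pair with product $\alpha_k\beta_k/\theta$. By Lemma \ref{stat}(ii), $f$ is not Fr\'echet differentiable at $\bar x$.
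\end{proof}

We now prove that every point of $Z(f)$ does capture a run. For Strategy (c) we prescribe the iterates first, and then build $C$ from the points at which they must aim.

\begin{theorem}\label{failc}
Let $\bar x\in Z(f)$, $\theta,\delta\in(0,1)$, $\check\beta>0$ and $R>0$. There are a closed convex set $C\subset B(\bar x,R)$ and a point $x^0\in C$ such that $\bar x\notin S_*$ and, for every choice of the stepsizes $\beta_k\ge\check\beta$, Strategy (c) converges strongly to $\bar x$.
\end{theorem}
\begin{proof}
In the setting \eqref{norm}, define
\[
\gamma=\frac{\theta A}2,\qquad v=\frac{\gamma g}{\|g\|^2},\qquad\kappa=(1-\delta)(1-\theta)A,\qquad\mu=\frac{\delta A+\kappa}{A+(1-\delta)\gamma}.
\]
Since $\delta A+\kappa<A$, we have $\mu\in(0,1)$. Put $t_n=(1-\mu)^n$.

\medskip\noindent{\bf Step 1: the iterates.} By Lemma \ref{local}(iii) there is an orthonormal sequence $(e_n)_{n\geq1}$, orthogonal to $g$, with $h\ge A\la e_n,\cdot\ra-t_n/n$ on $B(0,1)$. Let $x_n=t_n(v+e_n)$ and $G_n=\nabla f(x_n)$. For large $n$, \eqref{hbasic} and Lemma \ref{local}(i) give
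\[
A-\frac1n\le\frac{h(x_n)}{t_n}\le\la\nabla h(x_n),e_n\ra+o(1)\le A+o(1).
\]
Using Lemma \ref{local}(ii), we conclude that
\begin{equation}\label{model}
f(x_n)/t_n\to\gamma+A,\qquad\|G_n-g-Ae_n\|\to0 .
\end{equation}
Put $s_n=(x_{n+1}-x_n)/t_n=-\mu v-e_n+(1-\mu)e_{n+1}$. Both $\|s_n\|$ and $\|v+e_n\|$ are at most $M:=\|v\|+2$.

\medskip\noindent{\bf Step 2: the line search.} Consider the convex differentiable functions
\[
\varphi_n(\tau)=\frac{f(x_n+\tau t_ns_n)-f(x_n)}{t_n}-\delta\tau\la G_n,s_n\ra .
\]
By \eqref{model} and the definition of $\mu$,
\begin{align*}
\varphi_n(1)&\to-\mu(\gamma+A)+\delta(\mu\gamma+A)=-\kappa,\\
\varphi_n'(1)=\la G_{n+1}-\delta G_n,s_n\ra&\to-\mu\gamma+(1-\mu)A+\delta(\mu\gamma+A)=A-\kappa>0 .
\end{align*}
We have $\varphi_n(\tau)\ge\varphi_n(1)+(\tau-1)\varphi_n'(1)$ and $-\kappa+(1/\theta-1)(A-\kappa)=\delta(1-\theta)A/\theta>0$. Therefore, for all large $n$,
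\begin{equation}\label{window}
\varphi_n(1)<0,\qquad\varphi_n(\tau)>0\ \mbox{ for all }\tau\ge1/\theta .
\end{equation}

\medskip\noindent{\bf Step 3: the feasible set.} Let $c=\min\{R/(2M),\check\beta\gamma/(32M^2)\}$. When $t_n\le\theta c$, there is an integer $j_n\ge1$ with $\lambda_n:=t_n\theta^{-j_n}\in(\theta c,c]$. Define $w_n=x_n+\lambda_ns_n$, so that
\begin{equation}\label{rec}
x_{n+1}=x_n+\theta^{j_n}(w_n-x_n).
\end{equation}
For a large $N$, to be fixed below, let
\[
C=\cco\big(\{x_N\}\cup\{w_n\mid n\ge N\}\big)\subset B(0,2Mc)\subset B(0,R).
\]
By \eqref{rec}, $C$ contains every $x_n$ with $n\ge N$, and hence it contains $0$. Since $\la g,w_n\ra=\gamma(t_n-\mu\lambda_n)<0$ for large $n$, we have $0\notin S_*$.

Note that $\la e_n,s_j\ra\ge0$ for $j\ne n$. By \eqref{model}, as $N\to\infty$ we have, uniformly in distinct $n,j\ge N$,
\begin{align*}
\la G_n,w_n\ra&=-\lambda_n(\mu\gamma+A)+o(1)\le-2c\gamma+o(1),\\
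\la G_n,w_j\ra&\ge-\lambda_j\mu\gamma+o(1)\ge-c\gamma+o(1),\qquad\la G_n,x_N\ra=o(1).
\end{align*}
Fix $N$ so large that, for all $n\geq N$, \eqref{window} holds and $\la G_n,y-w_n\ra\ge c\gamma/2$ for every generator $y\neq w_n$ of $C$. For these $y$ and every $\beta\ge\check\beta$,
\[
\la x_n-\beta G_n-w_n,y-w_n\ra\le16M^2c^2-\check\beta c\gamma/2\le0 .
\]
Thus $P_C(x_n-\beta G_n)=w_n\ne x_n$.

The Armijo test for $(\theta^j,\beta)$ at $x_n$ now reads $\varphi_n(\theta^{j-j_n})\le0$. By \eqref{window} it fails for $j<j_n$ and holds for $j=j_n$. In view of \eqref{rec}, the method started at $x^0=x_N$ generates $x^k=x_{N+k}\to0$.
\end{proof}

Strategy (b) projects anew at each trial and calls for a different set. We take a truncated cone with apex $\bar x$. The iterates slide toward the apex along one edge, while every longer trial step lands on another edge, where $f$ is larger.

\begin{theorem}\label{failb}
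Let $\bar x\in Z(f)$, $\theta,\delta\in(0,1)$, $\hat\beta>0$ and $R>0$. There are a closed convex set $C\subset B(\bar x,R)$ and a point $x^0\in C$ such that $\bar x\notin S_*$ and Strategy (b) converges strongly to $\bar x$.
\end{theorem}
\begin{proof}
We use the setting \eqref{norm} and assume $R\le1$. The construction has a parameter $\gamma\in(0,1)$. The constants implied by $O(\cdot)$ depend only on $A$ and $\|g\|$. We take $\gamma$ small enough, in terms of $A,\|g\|,\theta,\delta,\hat\beta$ and $R$, for the finitely many estimates below to hold.

\medskip\noindent{\bf Step 1: the feasible set.} Choose a unit vector $m\perp g$, and put
\[
v=\frac{\gamma g}{\|g\|^2},\qquad c_n=\gamma2^{-n^2},\qquad\nu=1+\|v\|^2+\sum_{n\geq1}c_n^2,\qquad\chi=\frac{3+\theta}4 .
\]
Apply Lemma \ref{ray} with $E=\operatorname{span}\{g,m\}$, $\bar u=m+v$ and $\Lambda=\{\gamma\hat\beta\theta^j/\nu\mid j\geq0\}$. Then $\|u\|^2=\nu$, and $r_n=\gamma b_n/\nu$, where $b_n$ is one of the trial stepsizes $\hat\beta\theta^j$. Define
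\[
d_j=-m-\frac v2-\Big(\chi-\frac12\Big)\frac\gamma A\,e_j+\frac12e_{j+1}\qquad(j\ge1).
\]
Let $K$ be the closed convex cone generated by $u,d_1,d_2,\dots$, and let $C=K\cap B(0,R)$. Since $\la g,d_j\ra=-\gamma/2$, we have $0\notin S_*$. For $i\ne j$,
\begin{equation}\label{gram}
\nu=1+O(\gamma),\quad\la u,d_j\ra=-1+O(\gamma),\quad\|d_j\|^2=\tfrac54+O(\gamma),\quad\la d_i,d_j\ra=1+O(\gamma).
\end{equation}

Let $I_n=[r_n/2,2r_n]$. Lemmas \ref{ray}(ii) and \ref{local}(ii) show that $\sup_{t\in I_n}\|\nabla f(tu)-g-Ae_n\|\to0$. Fix $N$ such that, for $n\ge N$, this supremum and $c_n$ are at most $\gamma^2$, $r_{n+1}\le\gamma r_n$, and $2r_n\|u\|\le R$. For $n\ge N$, $t\in I_n$ and $G=\nabla f(tu)$, we then have
\begin{equation}\label{slopes}
\la G,u\ra=\gamma+O(\gamma^2),\quad\la G,d_n\ra=-\chi\gamma+O(\gamma^2),\quad\la G,d_j\ra\ge-\frac\gamma2+O(\gamma^2)\ \ (j\ne n).
\end{equation}

\medskip\noindent{\bf Step 2: the iterates.} The function $a(t)=\la\nabla f(tu),u\ra$ is continuous and nondecreasing, with $a(0)=\gamma$. Put
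\[
\psi_n(t)=t-b_na(t)/\nu=t-r_na(t)/\gamma .
\]
For $n\geq N$, \eqref{slopes} gives $\psi_n(r_n/2)<0$ and $\psi_n(2r_n)>2r_{n+1}$, so $\psi_n(I_n)\supset I_{n+1}$. Consider the set of $t\in I_N$ whose first $k$ successive images under $\psi_N,\psi_{N+1},\dots$ lie in $I_{N+1},\dots,I_{N+k}$. These sets are nonempty, compact and decreasing in $k$. Hence there are $t_n\in I_n$ with $t_{n+1}=\psi_n(t_n)$ for all $n\ge N$. They satisfy
\begin{equation}\label{tn}
t_n=b_na(t_n)/\nu+t_{n+1}=\gamma b_n(1+O(\gamma)).
\end{equation}
Let $x_n=t_nu\in C$. We claim that Strategy (b) takes $x_n$ to $x_{n+1}$. Fix $n\geq N$, and write $G=\nabla f(x_n)$ and $a=a(t_n)$.

\medskip\noindent{\bf Step 3: the stepsize $b_n$ passes the test.} Let $G^\perp=G-(a/\nu)u$. Then $\la G^\perp,u\ra=0$, while \eqref{gram} and \eqref{slopes} give $\la G^\perp,d_j\ra\ge\gamma(1-\chi+O(\gamma))>0$ for all $j$. Thus $\la G^\perp,\cdot\ra\ge0$ on $C$. Since $x_n-b_nG=x_{n+1}-b_nG^\perp$, \eqref{proj} shows that $P_C(x_n-b_nG)=x_{n+1}$. Moreover $\delta a\le\gamma$ by \eqref{slopes}, so
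\[
f(x_n)-f(x_{n+1})\ge\gamma(t_n-t_{n+1})\ge\delta a(t_n-t_{n+1})=\delta\la G,x_n-x_{n+1}\ra .
\]

\medskip\noindent{\bf Step 4: all larger trial stepsizes fail.} Let $b_n/\theta\le\beta\le\hat\beta$, and put $z=x_n-\beta G$, $\tau=\gamma\beta$ and $s=t_n/\tau$. By \eqref{tn}, $0<s\le\theta+O(\gamma)$. From \eqref{gram} and \eqref{slopes}, for $j\neq n$,
\[
\la z,u\ra=\tau(s-1+O(\gamma)),\quad\la z,d_n\ra=\tau(\chi-s+O(\gamma)),\quad\la z,d_j\ra\le\tau(\tfrac12-s+O(\gamma)).
\]
Let $\lambda=\la z,d_n\ra/\|d_n\|^2=\tau(\frac45(\chi-s)+O(\gamma))$. Since $\frac45(\chi-\theta)=\frac35(1-\theta)$, we have $(1-\theta)\tau/2\le\lambda\le\tau$. The vector $z-\lambda d_n$ is orthogonal to $d_n$. Because $3/4<\chi<1$, it also satisfies, for $j\neq n$,
\begin{align*}
\la z-\lambda d_n,u\ra&=\tau\big(s-1+\tfrac45(\chi-s)+O(\gamma)\big)\le\tau\big(-\tfrac15(1-\theta)+O(\gamma)\big)<0,\\
\la z-\lambda d_n,d_j\ra&\le\tau\big(\tfrac12-s-\tfrac45(\chi-s)+O(\gamma)\big)\le\tau\big(-\tfrac1{10}+O(\gamma)\big)<0 .
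\end{align*}
Hence $P_K(z)=\lambda d_n$. As $\|\lambda d_n\|\le2\gamma\hat\beta\le R$, also $P_C(z)=\lambda d_n$. We now use Lemma \ref{ray}(i) with index $n+1$, together with $r_{n+1}\le\gamma r_n\le\gamma\tau$, to get
\[
f(\lambda d_n)\ge\frac{\lambda(A-\gamma)}2-Ar_{n+1}\ge\tau\Big(\frac{(1-\theta)A}4+O(\gamma)\Big).
\]
On the other hand, $f(x_n)\le t_na=\tau\,O(\gamma)$. So $f(P_C(z))>f(x_n)$, and the test fails.

This proves the claim. Started at $x^0=x_N$, the method generates $x^k=x_{N+k}\to0$.
\end{proof}

The main result of this section follows by combining the three theorems.

\begin{theorem}\label{main1}
Let $f:\HH\to\RR$ be continuous, convex and Gateaux differentiable. Fix Strategy (b) or (c), with any admissible parameters. The following are equivalent:

\noindent{\bf(i)} $f$ is Fr\'echet differentiable at every point where $\nabla f\neq0$;

\noindent{\bf(ii)} for every closed convex $C$ with $S_*\ne\emptyset$ and every $x^0\in C$, the method is well defined and converges weakly to a point of $S_*$.

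\noindent Moreover, $Z(f)$ is exactly the set of points that are the nonoptimal weak limit of the method for some such $C$ and $x^0$.
\end{theorem}
\begin{proof}
Assume (i), that is, $Z(f)=\emptyset$. Then $f$ is Fr\'echet differentiable at each $x\in C\setminus S_*$. By Lemma \ref{stat}(ii) with $x_n\equiv x$, the line search at $x$ is finite. So (ii) follows from Theorem \ref{dich}. Theorems \ref{failc} and \ref{failb} give the converse and, together with Theorem \ref{dich}, the last assertion.
\end{proof}

\section{The Exact Condition for the Strongly Convergent Method}

\subsection{Comments on the Hypotheses}

Algorithm A2 of \cite{BO} uses the line search only to obtain a level. It then projects $x^0$ onto the part of $C$ that lies in two half-spaces, in the manner of Haugazeau; see \cite{BC01}. The statement of \cite[Theorem 4.1]{BO} asks that $\nabla f$ be bounded on bounded sets, and its proof also uses the standing assumption of uniform continuity. Example \ref{ex}(ii) and Theorem \ref{failA2} below show that boundedness alone is not enough, even for strongly convex $f$.

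To obtain an exact condition we must also dispense with boundedness. Bauschke, Chen and Wang \cite{BCW} did so for a projection method that keeps all its cuts, whereas Algorithm A2 keeps only two. Our argument is modeled on the classical proof that a sequence which is Fej\'er monotone with respect to a set with nonempty interior converges strongly; see \cite[Chapter 5]{BC}.

\subsection{The Algorithm and Its Limit Points}

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm A2} (\cite{BO})

\medskip
{\bf Initialization Step:} Choose $x^0\in C$ and put $\ell_{-1}=\infty$.

{\bf Stop Criterion:} Stop if $x^k\in S_*$.

{\bf Iterative Step 1:} Select $(\alpha_k,\beta_k)$ at $x^k$ by Strategy (c). Put $y^k=y(x^k;\alpha_k,\beta_k)$ and $\ell_k=\min\{\ell_{k-1},f(y^k)\}$.

{\bf Iterative Step 2:} Put $x^{k+1}=P_{C\cap H_k\cap W_k}(x^0)$ and repeat, where
\[
H_k=\{x\mid f(x^k)+\la\nabla f(x^k),x-x^k\ra\le\ell_k\},\qquad W_k=\{x\mid\la x-x^k,x^0-x^k\ra\le0\}.
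\]
\end{minipage}}\end{center}

The line search is finite by Gateaux differentiability, and $f_*\le\ell_k<f(x^k)$. In particular $x^k\notin H_k$, so $x^{k+1}\neq x^k$. Convexity, \eqref{proj} and induction show that
\begin{equation}\label{incl}
\{x\in C\mid f(x)\le\ell_k\}\subset C\cap H_k\cap W_k\subset W_{k+1}.
\end{equation}
Hence the algorithm is well defined and $S_*\subset W_k$. If it stops at $x^k$, it follows that $x^k=P_{S_*}(x^0)$.

\begin{theorem}\label{dich2}
Every infinite sequence generated by Algorithm A2 converges strongly. Its limit is either $P_{S_*}(x^0)$ or a point of $Z(f)\setminus S_*$.
\end{theorem}
\begin{proof}
In this proof we place the origin at $x^0$. Let $\ell=\lim_k\ell_k$, $S=\{x\in C\mid f(x)\le\ell\}\supset S_*$ and $\bar x=P_S(0)$. Write $g^k=\nabla f(x^k)$ and $\sigma_k=\|x^{k+1}-x^k\|>0$. Both $x^{k+1}$ and, by \eqref{incl}, $\bar x$ lie in $W_k$. Therefore
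\begin{equation}\label{pyth}
\|x^k\|^2+\sigma_k^2\le\|x^{k+1}\|^2,\qquad\|x^k\|^2+\|x^k-\bar x\|^2\le\|\bar x\|^2,
\end{equation}
and so $\sigma_k\to0$. Since $x^{k+1}\in H_k$,
\begin{equation}\label{gap}
0<f(x^k)-\ell_k\le\sigma_k\|g^k\| .
\end{equation}

We claim that $(g^k)_{k\in\NN}$ has a bounded subsequence. Suppose instead that $\|g^k\|\to\infty$. By compactness there are $M\geq f_*$ and $\rho>0$ such that $f\le M$ on $[0,\bar x]+B(0,2\rho)$. Define
\[
\phi_k(x)=\big(f(x^k)+\la g^k,x-x^k\ra-\ell_k\big)/\|g^k\|,
\]
so that $H_k=\{\phi_k\le0\}$ and $\phi_k(x^k)\le\sigma_k$. For $q\in[0,\bar x]$, convexity gives
\[
\phi_k(q)+2\rho=\phi_k\big(q+2\rho g^k/\|g^k\|\big)\le(M-f_*)/\|g^k\| .
\]
Hence $\phi_k\le-\rho$ on $[0,\bar x]$ for all large $k$. For such $k\ge1$ we have $\la\bar x,x^k\ra\ge\|x^k\|^2>0$, so there is $s\in(0,1]$ with $\la s\bar x-x^k,x^k\ra=0$. With $\tau=\sigma_k/(\sigma_k+\rho)$, the point $x^k+\tau(s\bar x-x^k)$ lies in $C\cap H_k\cap W_k$. Applying \eqref{proj} to it, and using $\la x^{k+1}-x^k,x^k\ra\ge0$ twice, we obtain
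\[
\sigma_k^2\le\la x^{k+1},x^{k+1}-x^k\ra\le\tau\la x^{k+1},s\bar x-x^k\ra=\tau\la x^{k+1}-x^k,s\bar x-x^k\ra\le\tau s\la x^{k+1}-x^k,\bar x\ra .
\]
Thus $\rho\sigma_k\le\la x^{k+1}-x^k,\bar x\ra$. The iterates are bounded, so $\sum_k\sigma_k<\infty$ and they converge strongly. This contradicts the local boundedness of $\nabla f$, and the claim is proved.

By the claim and \eqref{gap}, $f(x^k)\to\ell$ along a subsequence. A weak cluster point of this subsequence lies in $S$, whence $\lim_k\|x^k\|\ge\|\bar x\|$. By \eqref{pyth}, $x^k\to\bar x$ strongly. If $\bar x\in S_*$, then $\bar x=P_{S_*}(0)$, because $S_*\subset S$.

Suppose that $\bar x\notin S_*$, so that $\nabla f(\bar x)\neq0$, and put $w^k=P_C(x^k-\beta_kg^k)$. The whole sequence $(g^k)_{k\in\NN}$ is now known to be bounded. So \eqref{test}, \eqref{desc} and \eqref{gap} give
\[
\delta\alpha_k\|x^k-w^k\|^2/\hat\beta\le f(x^k)-f(y^k)\le f(x^k)-\ell_k\to0 .
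\]
Either $\alpha_k\to0$, or $\|x^k-w^k\|\to0$ along a subsequence. In the first case apply Lemma \ref{stat}(ii) to the rejected pairs $(\alpha_k/\theta,\beta_k)$, and in the second apply Lemma \ref{stat}(i). In both cases $f$ is not Fr\'echet differentiable at $\bar x$.
\end{proof}

For the converse we allow more than the Armijo search. By a \emph{descent rule} we mean any way of selecting $\alpha_k\in(0,1]$ and $\beta_k>0$ in Iterative Step 1 so that $f(y^k)<f(x^k)$. This includes both Armijo strategies, with any parameters, and exact searches in either stepsize or in both. We add to a set $D$, on which $\bar x$ is optimal, one further vertex that destroys the optimality of $\bar x$ but is never used by the projections.

\begin{theorem}\label{failA2}
Let $\bar x\in Z(f)$ and $R>0$. There are a closed convex set $C\subset B(\bar x,R)$ containing $\bar x$ and a point $x^0\in C\setminus\{\bar x\}$ with the following property. For every descent rule, Algorithm A2 does not stop, its iterates lie in $(\bar x,x^0]$, and
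\[
f(x^k)>\ell_k\ge f(\bar x)>f_*\quad\mbox{for all }k .
\]
\end{theorem}
\begin{proof}
{\bf Step 1: the feasible set.} In the setting \eqref{norm}, choose a unit vector $m\perp g$ and put
\[
\gamma=\min\{\|g\|,A/48\},\qquad v=\frac{\gamma g}{\|g\|^2},\qquad L=\frac{9A}\gamma .
\]
Apply Lemma \ref{ray} with $E=\operatorname{span}\{g,m\}$, $\bar u=m+v$, $c_n=2^{-n}$ and $\Lambda=(0,\infty)$. Then $\|v\|\le1$ and $1\le\|u\|^2\le3$. Define $d_0=-Lm-v$ and $d_j=-Lm-e_j$ for $j\ge1$, and let
\[
x^0=t_0u,\qquad D=t_0\,\cco\{0,u,d_1,d_2,\dots\},\qquad C=\cco\big(D\cup\{t_0d_0\}\big).
\]
Here $t_0\in(0,r_1]$ is so small that $C\subset B(0,R)$ and that, for every $t\in(0,t_0]$, the gradient $G=\nabla f(tu)$ satisfies
\begin{equation}\label{bounds}
\gamma\le a:=\la G,u\ra\le2\gamma,\qquad\la G,v\ra\le2\gamma,\qquad L\la G,m\ra\le A,\qquad\frac A8\le\max_{j\ge1}\la G,e_j\ra\le2A .
\end{equation}
This is possible by \eqref{hbasic} and Lemmas \ref{local}(i) and \ref{ray}(iii). On $D$ we have $f\ge\la g,\cdot\ra\ge0$. On the other hand $\la g,d_0\ra=-\gamma$, so $f_*<0$.

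For such $t$, let $G^\perp=G-au/\|u\|^2$. For all $j\ge0$ we have $\la G,d_j\ra\ge-3A$ and $\la u,d_j\ra\le-L$. Hence $\la G^\perp,d_j\ra\ge-3A+\gamma L/3=0$. As $\la G^\perp,u\ra=0$, we get
\begin{equation}\label{edge}
\la G^\perp,y\ra\ge0\quad\mbox{for all }y\in C .
\end{equation}

\medskip\noindent{\bf Step 2: all trial points lie in $D$.} Let $x=tu$ with $t\in(0,t_0]$, let $\beta>0$, and put $z=x-\beta G$ and $w=P_D(z)$. By \eqref{desc}, applied to $D$, and by \eqref{edge},
\[
\|x-w\|^2\le\beta\la G,x-w\ra\le\frac{\beta a}{\|u\|^2}\la u,x-w\ra\le2\gamma\beta\|x-w\| .
\]
So $\|x-w\|\le2\gamma\beta$. Choose $j\ge1$ with $\la G,e_j\ra\ge A/8$. Then
\[
\la z-w,d_0-d_j\ra=\la x-w-\beta G,e_j-v\ra\le4\gamma\beta-\beta(A/8-2\gamma)\le0 .
\]
It follows that $\la z-w,t_0d_0-w\ra\le\la z-w,t_0d_j-w\ra\le0$, and so $w=P_C(z)$. Consequently $y(x;\alpha,\beta)\in D$ and $f(y(x;\alpha,\beta))\ge0$ for all $\alpha\in(0,1]$.

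\medskip\noindent{\bf Step 3: the iterates stay on the segment.} Suppose that $x^0,\dots,x^k\in(0,x^0]$, and write $x^k=tu$. Since $f(x^k)\geq0>f_*$, the algorithm does not stop. By Step 2, $0\le\ell_k<f(x^k)$.

Convexity gives $f(tu)\le ta$, and this inequality is strict. Indeed, equality would imply $h(su)\ge s\,h(tu)/t$ for all $s>0$. That is impossible, because $h(tu)>0$ by Lemma \ref{ray}(iii), while $h(su)=o(s)$ as $s\to0$. Therefore
\[
t':=t-\big(f(x^k)-\ell_k\big)/a\in(0,t).
\]
The point $x'=t'u$ lies in $C\cap W_k$, and $H_k=\{y\mid\la G,y-x'\ra\le0\}$. For $y\in C\cap H_k$, \eqref{edge} gives
\[
\frac a{\|u\|^2}\la u,y-x'\ra=\la G,y-x'\ra-\la G^\perp,y\ra\le0 .
\]
Since $x^0-x'$ is a positive multiple of $u$, \eqref{proj} shows that $x^{k+1}=x'\in(0,x^0]$. The theorem follows by induction.
\end{proof}

\begin{theorem}\label{main2}
Let $f:\HH\to\RR$ be continuous, convex and Gateaux differentiable, and fix any admissible parameters in Algorithm A2. The following are equivalent:

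\noindent{\bf(i)} $f$ is Fr\'echet differentiable at every point where $\nabla f\ne0$;

\noindent{\bf(ii)} for every closed convex $C$ with $S_*\ne\emptyset$ and every $x^0\in C$, the algorithm converges strongly to $P_{S_*}(x^0)$;

\noindent{\bf(iii)} for every bounded closed convex $C$ and every $x^0\in C$, the iterates satisfy $\inf_kf(x^k)=f_*$.
\end{theorem}
\begin{proof}
Theorem \ref{dich2} shows that (i) implies (ii), and (ii) implies (iii) by continuity of $f$. If (i) fails, then so does (iii), by Theorem \ref{failA2}.
\end{proof}

\section{Final Remarks}

Our necessity results concern guarantees that hold for all feasible sets. For a particular $C$, the methods may converge even though $Z(f)\ne\emptyset$. For instance, if $C$ lies in a finite-dimensional affine subspace, they see only the restriction of $f$ to that subspace, which is Fr\'echet differentiable. The sets built here are therefore necessarily infinite-dimensional. They depend on $f$ and, in Section 3, on the parameters of the search. We do not characterize the functions for which the methods converge when $C=\HH$.

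In Theorem \ref{failA2} the iterates converge to a nonoptimal point of $[\bar x,x^0]$, which we have not shown to be $\bar x$ in general. With Strategy (c), Theorem \ref{dich2} shows that it is $\bar x$ whenever the segment contains no other point of $Z(f)$.

In the proof of Theorem \ref{failc}, $w_n$ is the unique minimizer of $\la\nabla f(x_n),\cdot\ra$ on $C$. The conditional gradient method with the Armijo search therefore generates the same iterates, and it too can be made to converge to any point of $Z(f)$ without solving the problem. We do not know whether the analogue of Theorem \ref{failc} holds for exact minimization along the feasible direction.

\end{document}
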